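# Biased Shortest-Queue Routing Is Within a Constant of Optimal for Any Number of Equal-Speed Paths With Different Transit Delays

Claude

*Autonomous unpublished manuscript*

#### Abstract

A router splits Poisson traffic among $K$ paths to one destination. Each path begins with a single link that has its own queue. Transmission times are exponential with the same mean on every link, and the transit delays beyond the links are arbitrary. The policy $JSQ+b$ sends each packet to the path that minimizes queue length plus a fixed bias. We prove that, with biases chosen for the given load and transit delays, its mean end-to-end delay exceeds that of the best dynamic policy by at most $C$ mean transmission times. The constant $C$ is the same for every $K$, every stable load and all transit delays. Competing policies may use the whole history, but do not see packet lengths.

We also give an explicit variational formula for the optimal delay, accurate to an absolute constant. A three-path example shows that $C$ cannot be zero.

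keywords: Threshold routing; Join-the-shortest-queue; Asymmetric paths; Achievable region; Static tolls.

## I. INTRODUCTION

Suppose a router can reach a destination through several output ports, and some of the paths behind those ports are much longer than others. The router should keep the short paths busy, since any capacity they waste must be replaced on a long path. To do so it has to let queues build up in front of them. How large should these queues be, and how complicated must the routing rule be? The same questions arise for a dispatcher that sends requests to near and distant servers, or to servers with different prices.

Elhafsi, Molle and Manjunath [4] proposed $JSQ+b$ for this problem. For two paths, Elhafsi and Molle [3] state that it is optimal, referring to a dissertation for the proofs. They also report that the best bias is logarithmic in the delay difference, far below the value a selfish packet would use. Their analysis concerns a switch curve in the plane and does not cover more than two paths. We do not use its conclusions.

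With equal transit delays, JSQ is optimal for any number of paths [17]. Hajek [8] established the switch-curve structure for two stations. Naor [12] showed that a fixed toll makes selfish customers use one queue optimally, and Bergquist and Elmachtoub [1] give guarantees for static prices at one queue. For many queues, the usual method is comparison with a pooled queue, in heavy traffic [5], [6] or with many servers [7], [10]. Those comparisons involve no transit delays. Logarithmic thresholds appear in heavy-traffic routing [16] and in Neely's order-optimal cost-delay tradeoffs [13]. He, Yang and Yu [9] study, in heavy traffic, delays incurred before the queues. We know of no earlier guarantee whose error stays bounded as the transit delays grow, even for three paths at a fixed load.

We prove that $JSQ+b$ has bounded error, uniformly in the transit delays, the load and the number of paths. We assume Poisson arrivals and exponential, equal-speed, single-channel links, so the link groups of [3] are not covered. More strongly, $JSQ+b$ can imitate any stable policy: for every $k$ it sends at least as much traffic over the $k$ shortest paths, and it adds only a constant to the mean queueing delay.

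Comparison with a pooled queue cannot prove this. A short path can run dry because several queues drain together, or because its own queue drains alone, and pooling sees only the first mechanism. Competition of this kind between subsets of queues is familiar from the large deviations of scheduling [15]. We need it accurately enough to locate each threshold within a constant. Our lower bound uses the achievable-region method [2]. Our upper bound uses drift arguments and treats missing packets as a queue, as in make-to-stock models [18].

Section II sets up the model. Section III states the theorems and proves a lower bound for all policies. Section IV shows that $JSQ+b$ meets this bound. Section V gives two examples, and Section VI concludes.

## II. Model Description and Formulation

### 1. Model Description

*States:* The state is $q=(q_1,\dots,q_K)$, where $q_k$ counts the packets at link $k$, including the one in transmission. We write $N=\sum_k q_k$, and $B$ for the number of busy links. The system starts empty.

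*Events:* Packets arrive in a Poisson stream of rate $\lambda\in(0,K)$. Each link serves its queue in order of arrival, with independent exponential transmission times of mean 1.

*Decision:* Each arrival is assigned at once and irrevocably to a path $a$. The decision may be randomized and may depend on the history, but not on transmission times that have not yet been completed.

*Costs:* A packet leaving link $k$ incurs a further mean delay $d_k$, where $0\le d_1\le\dots\le d_K$.

*Criterion:* In accordance with Little's law, the mean end-to-end delay of a policy is
$$T=\liminf_{t\to\infty}\frac1{\lambda t}\,E\int_0^t\Big(N(s)+\sum_k d_k1\{q_k(s)>0\}\Big)ds .$$
Its infimum over all policies is $T^*$.

The policy $JSQ+b$ chooses the path that minimizes $q_k+b_k$, breaking ties by the smallest index. Biases are real numbers or $+\infty$. An infinite bias closes a path.

### 2. Steady-State Formulation

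Let
$$\mathcal Lf(q,a)=\lambda[f(q+e_a)-f(q)]+\sum_{k:q_k>0}[f(q-e_k)-f(q)].$$
A *steady state* is a law of $(q,a)$ with $EN<\infty$ such that
$$E\,\mathcal Lf=0\quad\text{for every bounded }f.\tag{1}$$
Put $p_k=\Pr(q_k=0)$. Path $k$ carries traffic $x_k=1-p_k$.

Every policy with $T<\infty$ yields a steady state with $EN+\sum_kd_kx_k\le\lambda T$. Indeed, let $a(s)$ be the path that an arrival at time $s$ would receive. Along a sequence attaining the liminf, the time-averaged laws of $(q(s),a(s))$ are tight. A limit point satisfies (1) by Dynkin's formula, and satisfies the cost bound by Fatou's lemma.

Write $F_n=\Pr(N\le n)$. Equation (1) gives $\lambda\Pr(N=n-1)=E[B;N=n]$. Hence $\Pr(N=0)>0$, $\sum_kx_k=\lambda$, and for all $n$ and $k$,
$$\lambda F_{n-1}=E[B;N\le n]\ \ge\ kF_n-(p_1+\dots+p_k).\tag{2}$$

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

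### 3. Targets and Their Costs

Assume $\lambda\ge1/2$. Let $\varepsilon\in(0,10^{-4}]$ be an absolute constant, to be fixed in Section IV.2, and put $\kappa=\lceil\lambda-\varepsilon\rceil$. Then $1\le\kappa\le K$ and $-\varepsilon\le\kappa-\lambda<1-\varepsilon$.

A *target* is a vector $P$ with $0<P_1\le\dots\le P_\kappa\le1$ and $P_\kappa\ge\kappa-\lambda$, where we require $P_\kappa=\kappa-\lambda$ if $K=\kappa$. The number $P_k$ is the idle capacity allowed to the first $k$ links together. The cost of a target has two parts.

The first part is a safety stock $S(P)$, which is zero if $\kappa=1$. For $\kappa\ge2$, put
$$\Lambda=\log\lambda,\qquad\theta_k=k\log(\lambda/k)\quad(1\le k<\kappa).$$
Thus $\theta_1=\Lambda$, and $\varepsilon/2\le k(\lambda-k)/\lambda\le\theta_k\le\lambda-k$. Since $s\log(\lambda/s)$ has second derivative $-1/s$,
$$\theta_s\ge\min(\Lambda,\theta_k)+\tfrac16\qquad(1<s<k<\kappa).\tag{3}$$
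Let $\nu$ be the largest $k<\kappa$ with $\theta_k\ge\Lambda-\frac1{12}$, and let $\gamma=\Lambda-\theta_\nu$. Then
$$\theta_k\ge\Lambda+\tfrac1{12}\quad(1<k<\nu),\qquad\theta_k<\Lambda-\tfrac1{12}\quad(\nu<k<\kappa).\tag{4}$$
With $\omega_k=\log(P_{k+1}/P_k)$ and $1/0=\infty$, define
$$g_k=\frac{\omega_k}{\min(\theta_k,\Lambda)}+1\{k=\nu\ge2\}\,\frac{\log\big(1+\min(\omega_\nu,1/|\gamma|)\big)}{\Lambda},\qquad S(P)=\sum_{k<\kappa}k\,g_k .$$

The second part is $V(P_\kappa)$, where
$$G_n(I)=\frac I\kappa\sum_{i=0}^n\Big(\frac\lambda\kappa\Big)^i,\qquad V(I)=\sum_{n\ge0}\big(1-G_n(I)\big)^+,$$
and $G_n=0$ for $n<0$. Note that $\kappa G_n=\lambda G_{n-1}+I$ for $n\ge0$. The function $V$ is nonincreasing, and $V(\kappa-\lambda)=\lambda/(\kappa-\lambda)$ when $\kappa>\lambda$. Since $\lambda/\kappa\ge1-1/\kappa$,
$$G_\kappa(I)\ge I/2,\qquad V(1)\le\kappa.\tag{5}$$

## III. Characterization of the Optimal Delay

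### 1. Main Results

The following theorems concern the model of Section II.1.

**Theorem 1:** There is an absolute constant $C$ such that, for every $K$, every $\lambda\in(0,K)$ and all transit delays, some bias vector $b$ satisfies
$$T(JSQ+b)\le T^*+C.$$

**Remark 1:** In other words, fixed tolls are nearly optimal. If path $k$ carries the toll $b_k-d_k$, then packets that minimize their own expected delay plus toll follow $JSQ+b$.

**Theorem 2:** For every steady state there is a $JSQ+b$ policy whose stationary quantities, marked by primes, satisfy $EN'\le EN+C\lambda$ and
$$x_1'+\dots+x_k'\ge x_1+\dots+x_k\qquad(1\le k\le K).$$

**Theorem 3:** Let $\lambda\ge1/2$ and put $d_{K+1}=d_K$. Then $\lambda T^*$ differs by at most $C\lambda$ from
$$\sum_{k\le\kappa}d_k+(\lambda-\kappa)d_{\kappa+1}+\inf_{\text{targets }P}\Big\{\sum_{k\le\kappa}(d_{k+1}-d_k)P_k+S(P)+V(P_\kappa)\Big\}.$$

All three theorems follow from two matching bounds, which hold for $\lambda\ge1/2$ and every target $P$.

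**Proposition 1:** If a steady state has $p_1+\dots+p_k\le P_k$ for each $k\le\kappa$ with $P_k<1$, then $EN\ge S(P)+V(P_\kappa)-C\lambda$.

**Proposition 2:** Some $JSQ+b$ policy that uses no path beyond $\kappa+1$ has $p_1+\dots+p_k\le P_k$ for all $k\le\kappa$, and $EN\le S(P)+V(P_\kappa)+C\lambda$.

*Proof of Theorems 1–3.* If $\lambda<1/2$, using only path 1 gives $EN'\le2\lambda$ and proves Theorem 2. Otherwise, given a steady state, apply both propositions to the target $P_k=\min(1,p_1+\dots+p_k)$. This again gives Theorem 2. Summation by parts then gives $\sum d_kx_k'\le\sum d_kx_k$, and Theorem 1 follows.

Finally, every steady state satisfies
$$\sum_kd_kx_k\ge\sum_{k\le\kappa}d_k+(\lambda-\kappa)d_{\kappa+1}+\sum_{k\le\kappa}(d_{k+1}-d_k)(p_1+\dots+p_k),$$
with equality if no path beyond $\kappa+1$ is used. Together with the two propositions, this proves Theorem 3. ∎

### 2. Proof of Proposition 1

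The first lemma supplies the information that the pooling inequality (2) misses.

**Lemma 1:** In a steady state with $\lambda>1$,
$$p_k=E[\lambda^{-q_k};\,a\ne k].\tag{6}$$
If $\lambda\ge3.6$ and $2\le s\le K$, then
$$E\,\lambda^{-N/s}\le(6\lambda)^3(p_1\cdots p_s)^{1/s}.\tag{7}$$

*Proof.* For $f=\lambda^{-q_k}$ we have $\mathcal Lf=(\lambda-1)(f\,1\{a\ne k\}-1\{q_k=0\})$. This gives (6).

Put $u_j=\lambda^{-q_j}/p_j$ and $\Psi=(u_1\cdots u_s)^{1/s}$. Define $\eta$ by $\lambda^{(1-\eta)(s-1)/s}=3/2$, so that $1/3<\eta<1$. Let $f_j=u_j^\eta\Psi^{1-\eta}$ for $j\le s$. When $a=j$,
$$\frac{\mathcal Lf_j}{f_j}\le\Big(\frac32-\lambda\Big)+\Big(\frac{2\lambda}3-1\Big)+(s-1)\Big(\big(\tfrac32\big)^{1/(s-1)}-1\Big)\le1-\frac\lambda3\le-\frac15 .$$
When $a\ne j$, we have $\mathcal Lf_j\le\lambda f_j$. By (1), Hölder's inequality and (6),
$$Ef_j\le6\lambda E[f_j;a\ne j]\le6\lambda(E\Psi)^{1-\eta}.$$
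The geometric mean of the $f_j$ is $\Psi$, so $E\Psi\le6\lambda(E\Psi)^{1-\eta}$. Hence $E\Psi\le(6\lambda)^3$, which implies (7). ∎

The formula for $S$ makes sense for every positive nondecreasing vector, and we use it in that generality in the next lemma.

**Lemma 2:** Under the hypothesis of Proposition 1, suppose $F_n>0$ and let $Q_k=\min(P_k,F_n)$. Then $n\ge S(Q)-C\lambda$.

*Proof.* We may assume $\kappa\ge2$. In this proof, $\omega_k$ and $g_k$ are computed from $Q$. Let $j$ be the least index with $Q_j=Q_\kappa$. Then $p_1+\dots+p_k\le Q_k$ for $k<j$, and $\omega_k=0$ for $k\ge j$. Let $t_k$ be the least integer with $F_{t_k}\ge Q_k$, so that $0\le t_1\le\dots\le t_\kappa\le n$.

For $k<j$ and every integer $t$, (2) gives
$$F_t+\frac{Q_k}{\lambda-k}\le\frac\lambda k\Big(F_{t-1}+\frac{Q_k}{\lambda-k}\Big).\tag{8}$$
Iterating from $t_k-1$ to $t_{k+1}$ yields $(t_{k+1}-t_k+1)\log(\lambda/k)\ge\omega_k-1/(\lambda-k)$. Therefore
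$$t_{k+1}-t_k\ge\frac{k\omega_k}{\theta_k}-1-\frac{\lambda}{(\lambda-k)^2}.\tag{9}$$
This holds trivially for $k\ge j$ as well. The error terms sum to at most $C\lambda$.

Let $s=\min(\nu,j-1)$. If $s\le1$, then $g_k=\omega_k/\theta_k$ for every $k$, and summing (9) finishes the proof. Suppose $s\ge2$. Then $\theta_2\ge\Lambda-\frac1{12}$, which forces $\lambda>3.6$. Summing (9) over $k>\nu$ leaves us to prove, for $t=t_{\nu+1}$, that
$$t+C\lambda\ \ge\ \sum_{k\le\nu}kg_k=\frac1\Lambda\Big(\sum_{k\le s}\log\frac{Q_{\nu+1}}{Q_k}+s\log\Xi\Big),$$
where $\Xi=e^{\gamma^+\omega_\nu/\theta_\nu}(1+\min(\omega_\nu,1/|\gamma|))$. By (7), and since $p_k\le Q_k$ for $k\le s$, it suffices to show
$$E\lambda^{-N/s}\ge Q_{\nu+1}\lambda^{-t/s}\,\Xi/(C\lambda).\tag{10}$$

If $s<\nu$, then $\Xi=1$ and (10) follows from $F_t\ge Q_{\nu+1}$. If $s=\nu$, then (8) gives $F_{t-i\nu}\ge Q_{\nu+1}e^{-\theta_\nu i}-Q_\nu/\varepsilon$. Thus $F_{t-i\nu}\ge\frac12Q_{\nu+1}e^{-\theta_\nu i}$ for $0\le i\le i_0$, where
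$$i_0=\big\lfloor(\omega_\nu-\log(2/\varepsilon))^+/\theta_\nu\big\rfloor\ge\omega_\nu/\theta_\nu-C.$$
Consequently,
$$E\lambda^{-N/\nu}\ge\Big(1-\frac1\lambda\Big)\sum_{i\ge0}F_{t-i\nu}\lambda^{i-t/\nu}\ge c\,Q_{\nu+1}\lambda^{-t/\nu}\sum_{i=0}^{i_0}e^{\gamma i}.$$
The last sum is at least $c\,e^{\gamma^+i_0}(1+\min(i_0,1/|\gamma|))$. This is at least $\Xi/(C\lambda)$, because $\gamma^+\le\frac1{12}$ and $\theta_\nu\le\lambda$. ∎

*Proof of Proposition 1.* Each $kg_k$ is a $C\lambda$-Lipschitz function of $\omega_k$. Passing from $P$ to $Q$ does not increase any $\omega_k$, and lowers their sum by at most $\log(P_\kappa/Q_\kappa)$. Lemma 2 therefore gives an absolute constant $C_1$ such that, whenever $F_n>0$,
$$n\ge S(P)-C_1\lambda\big(1+\log^+(P_\kappa/F_n)\big).$$
Let $n_0=\lfloor S(P)-2C_1\lambda\rfloor$. For $n\le n_0$ it follows that $F_n\le P_\kappa e^{-1-(n_0-n)/(C_1\lambda)}$. In particular,
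$$F_{n_0}\le P_\kappa/2,\qquad E(n_0-N)^+\le C_1\lambda.$$

If $P_\kappa=1$, the bound $V(1)\le\kappa$ finishes the proof. Otherwise, (2), (5) and induction give $F_{n_0+i}\le G_{\kappa+i}(P_\kappa)$ for all $i\ge0$. Hence $E(N-n_0)^+\ge V(P_\kappa)-\kappa$. Now use $EN=n_0+E(N-n_0)^+-E(n_0-N)^+$. ∎

## IV. Characterization of the $JSQ+b$ Policy

This section proves Proposition 2. Throughout, $\lambda\ge1/2$.

### 1. Slots and the Attractor

We consider $JSQ+b$ on $K'\in\{\kappa,\kappa+1\}$ paths, where $\lambda<K'\le\lambda+1+\varepsilon$. The biases satisfy $b_k\le b_\kappa=0$ for $k\le\kappa$. If path $\kappa+1$ is present, $b_{\kappa+1}$ is a positive integer. Note that $K'\le4\lambda$.

Call $y_k=q_k+b_k$ the *height* of path $k$, call $b_k$ its *floor*, and let $Y=\min_ky_k$. For comparison purposes, we allow some paths $k<\kappa$ to be *bottomless*. Such a path is always busy, and its height ranges over $b_k+\mathbb Z$.

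These chains are irreducible. Since fewer than $\lambda$ paths are bottomless,
$$\mathcal L\sum_ky_k^2\le\text{const}+2\lambda Y-2\sum_ky_k\le\text{const}-\delta\sum_k|y_k|$$
for some $\delta>0$, with constants depending on the system. So there is a unique stationary law, and it has finite means. All probabilities below are stationary. We use the standard fact that $\mathcal Lf\le-g+h$, with $f,g,h\ge0$, implies $Eg\le Eh$ [11, Theorem 14.3.7].

*Monotonicity.* Lowering floors by integers, or removing them, makes the heights stochastically smaller. To see this, run two systems with $y\le y'$ on the same clocks. Services preserve the order. If an arrival goes to $a$ in the lower system, then either $y_a+1\le y_a'$, or $y_a=y_a'$ and it goes to $a$ in both systems.

Path $k$ owns a *slot* at each of its possible heights. The slot is *occupied* if it lies below $y_k$, and *free* otherwise. Order all slots by height, breaking ties by path index. Number them consecutively, giving number 1 to the first slot of nonnegative height. We use the following notation.

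- $X$ is the number of the lowest free slot, which the next arrival fills.
- $\tau_k$ is the number of the top occupied slot of path $k$, or $-\infty$ if the path is idle. Also, $\tau=\max_k\tau_k$.
- $Z_n$ counts the free slots numbered at most $n$.
- $M$ is the count of occupied slots with positive numbers, minus $Z_0$. Without bottomless paths, $N=M+\sum_{k<\kappa}\lceil-b_k\rceil$.
- $\rho(n)$ counts the paths that own a slot numbered at most $n$. We call $n$ *regular* if $\rho(n)\ge\lambda/2$.
- $n_k$ is the number of the lowest slot of a path $k$ that has a floor. Then $1\le n_\kappa\le\kappa$, and every $n\ge n_\kappa$ is regular.

Consecutive slots $n<n'$ of one path satisfy $n'-n=\rho(n')\le K'$. Moreover $X\le M+1$, and for regular $n$,
$$M-n=\#\{\text{occupied slots above }n\}-Z_n.\tag{11}$$
The states in which the occupied slots form an initial segment make up the *attractor*, the analogue of the attractor line of [3].

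From now on, $F_n=\Pr(M\le n)$. Relation (2) holds with $M$ in place of $N$. Let $J$ count the idle paths among the first $\kappa$, and let $I=EJ$.

### 2. Distance From the Attractor

We need estimates that remain useful when $M$ is improbably small. Put
$$\beta=\frac1{400\sqrt\lambda},\qquad w_n=\min(1,e^{-\beta(M-n)}),\qquad\mu_n=Ew_n\ge F_n .$$
Write $\mathcal L_{\beta'}f=e^{\beta'M}\mathcal L(fe^{-\beta'M})$. Since $w_n$ is a minimum of two exponentials, for $f\ge0$ we have $\mathcal L(fw_n)\le w_n\max_{\beta'\in\{0,\beta\}}\mathcal L_{\beta'}f$. Thus, for constants $\delta,D>0$,
$$\mathcal L_{\beta'}f\le-\delta f+D\ \text{ for }\beta'\in\{0,\beta\}\quad\Longrightarrow\quad E[fw_n]\le(D/\delta)\mu_n.\tag{12}$$

**Lemma 3:** If $n'$ is regular, then $\Pr(M\le n,\ \tau\ge n')\le C\lambda^2e^{-4\beta(n'-n)}\mu_n$.

*Proof.* Let $f=e^{4\beta(\tau_k-M)}$ if path $k$ is busy and $\tau_k$ is regular, and let $f=0$ otherwise.

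Suppose $f>1$. By (11), another path has a free slot below $\tau_k$. So the next arrival does not go to $k$, and $\rho(\tau_k)-1\ge\max(1,\lambda/4)\ge\sqrt\lambda/2$. A service at $k$ multiplies $f$ by at most $e^{-4\beta(\rho(\tau_k)-1)}$. With $\xi=4\beta+\beta'\le5\beta$,
$$\frac{\mathcal L_{\beta'}f}f\le\lambda(e^{-\xi}-1)+(\lambda+\varepsilon)(e^\xi-1)+e^{-3/800}-1\le-0.003 .$$

Suppose $f\le1$. Since $X\le M+1$, the value of $f$ after any jump is at most $e^{4\beta}$. Hence $\mathcal L_{\beta'}f\le C\lambda$.

By (12), $E[fw_n]\le C\lambda\mu_n$. Apply Markov's inequality and sum over $k$. ∎

**Lemma 4:** There is an absolute constant $\lambda_1$, independent of $\varepsilon$, with the following property. Let $\lambda\ge\lambda_1$ and $j\in\{1,2\}$, and let $r\ge0$ be an integer such that $n-rK'$ is regular. Then
$$\Pr(M=n,\text{ and at least }j\text{ paths have a free slot numbered}\le n-rK')\le\lambda^{12-0.6jr}\mu_n .$$

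*Proof.* Let $U_t$ count the paths that own a slot numbered at most $t$ and have no occupied slot above $t$. Then $Z_t$ increases at rate at most $U_t$. Also, $U_t$ can decrease only through an arrival that finds $Z_t=0$.

For $1\le s\le\lambda/16$, put $\zeta=\lambda/(4s)$ and $f=\zeta^{Z_t}1\{Z_t\ge1,U_t\le s\}$. Where $f>0$,
$$\mathcal L_{\beta'}f/f\le\lambda(1/\zeta-1)+s\zeta e^\beta+K'(e^\beta-1)\le-\lambda/4 .$$
Where $f=0$, a jump can raise $f$ only to $\zeta$, so $\mathcal L_{\beta'}f\le\lambda^2$. By (12), for $z>0$,
$$\Pr(M\le n,\ Z_t\ge z,\ U_t\le s)\le4\lambda(4s/\lambda)^z\mu_n.\tag{13}$$

The lemma is trivial for $r<10$. Otherwise, let $i=\lfloor r/10\rfloor$, $t_1=n-iK'$ and $t_2=n-2iK'$. We have $Z_{t+iK'}\ge iU_t$ for every $t$. So on the event in question, one of three cases occurs.

(a) $U_{t_1}>\lambda^{2/3}$. Then $Z_n\ge i\lambda^{2/3}$, and (11) gives $\tau\ge n+i\lambda^{2/3}$.

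(b) $U_{t_1}\le\lambda^{2/3}$ and $U_{t_2}>100$. Then $Z_{t_1}\ge100i$.

(c) $U_{t_2}\le100$. Here the $j$ paths give $Z_{t_2}\ge j(r-2i)\ge0.8jr$.

For large $\lambda$, Lemma 3 and (13) bound the probabilities of (a) and (b) by $\lambda^{3-24i}\mu_n$ each, and that of (c) by $\lambda^{3-0.6jr}\mu_n$. Since $24i\ge1.2r$, the lemma follows. So far we have used only $\varepsilon\le10^{-4}$. ∎

We now fix $\varepsilon=10^{-4}/\sqrt{\lambda_1}$. For all $\lambda\ge1/2$, $r\ge30$ and regular $n-rK'$,
$$\Pr(M=n,\ X\le n-rK')\le C\lambda^{-2}e^{-100\varepsilon r}\mu_n.\tag{14}$$
For $\lambda\ge\lambda_1$, this follows from Lemma 4. For $\lambda<\lambda_1$, the event forces $Z_n\ge r$ and hence $\tau\ge n+r$. Lemma 3 then applies, with $4\beta\ge100\varepsilon$.

**Lemma 5:** For all $n$, $\mu_n\le CIe^{2\varepsilon n^+/\lambda}$. Moreover, $\Pr(X\le\kappa)\le CI$ and $E[JM^+]\le C\lambda I$.

*Proof.* From $\kappa F_n\le\lambda F_{n-1}+I$ and $\kappa\ge\lambda-\varepsilon$, we get
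$$F_n+I/\varepsilon\le e^{2\varepsilon/\lambda}(F_{n-1}+I/\varepsilon).\tag{15}$$
Since $\mu_n=(1-e^{-\beta})\sum_{i\ge0}e^{-\beta i}F_{n+i}$ and $2\varepsilon/\lambda\le\beta/2$, it follows that $\mu_n\le2(F_n+I/\varepsilon)$.

Take $n=-\lceil C_2\lambda\rceil$, with $C_2$ a large absolute constant. Either path $\kappa$ is idle or $\tau\ge n_\kappa$, so Lemma 3 gives $F_n\le I+\mu_n/4$. Hence $F_n\le CI$ for this $n$. The first claim follows from (15) and the monotonicity of $F_n$.

For $n\ge\kappa+30K'$, put $r=\lfloor(n-\kappa)/K'\rfloor$, so that $n\le4(r+2)\lambda$. By (14) and the first claim,
$$\Pr(M=n,\ X\le\kappa)\le CI\lambda^{-2}e^{-90\varepsilon r}.$$
Also $J\le\kappa\,1\{X\le\kappa\}$. So these values of $M$ contribute at most $CI$ to $\Pr(X\le\kappa)$ and at most $C\lambda I$ to $E[JM^+]$. Smaller values contribute at most $F_{31K'}\le CI$ and $31K'I$, respectively. ∎

Lemmas 3–5 used the definition of $\kappa$ only through $\kappa\ge\lambda-\varepsilon$ and the stated conditions on $K'$.

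### 3. The Overflow Path

**Lemma 6:** Suppose no path is bottomless, and fix $b_1,\dots,b_\kappa$. For every target, one can choose $b_{\kappa+1}\in\{1,2,\dots,\infty\}$ so that $I\le P_\kappa$ and $EM\le V(P_\kappa)+C\lambda$. Here $\infty$ means $K'=\kappa$.

*Proof.* Let $L=\kappa b_{\kappa+1}$ and $M'=M-q_{\kappa+1}$, with $M'=M$ if $K'=\kappa$. An arrival goes to path $\kappa+1$ only if $M'\ge L$. Flow balance therefore gives, for $n\le L$,
$$\kappa\Pr(M'\le n)=\lambda\Pr(M'\le n-1)+E[J;M'\le n].$$
Solving this recursion,
$$\Pr(M'\le n)=E[J\,G_{n-M'}(I)]/I\qquad(n\le L).\tag{16}$$
Sum the complementary probabilities over $0\le n<L$ and use Lemma 5. This gives
$$E\min(M',L)\le V(I)+E[JM^+]/I\le V(I)+C\lambda.\tag{17}$$

If $\kappa-\lambda>\varepsilon$ or $P_\kappa=\kappa-\lambda$, choose $b_{\kappa+1}=\infty$. Then $I=\kappa-\lambda\le P_\kappa$. Moreover, $V(I)$ is either at most $\lambda/\varepsilon$ or equal to $V(P_\kappa)$, so (17) finishes the proof.

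In the remaining case, $K>\kappa$, $|\kappa-\lambda|\le\varepsilon$ and $P_\kappa>(\kappa-\lambda)^+$. Every finite $b_{\kappa+1}$ is then allowed. The difference $M-\min(M',L)$ is at most the count of occupied slots of height at least $b_{\kappa+1}$.

To bound this count, raise the other floors by integers into $(b_{\kappa+1}-1,b_{\kappa+1}]$. By monotonicity the count can only grow. After a shift of heights, the new system is of the kind in Section IV.1, with $\kappa+1$ in place of $\kappa$ and no overflow path. By (17), its mean population is at most $\lambda/(\kappa+1-\lambda)+C\lambda\le C\lambda$. Thus the original system has
$$EM\le\min(L,V(I))+C\lambda.\tag{18}$$

Some finite $b_{\kappa+1}$ gives $I\le P_\kappa$. Otherwise, (16), Lemma 5 and Markov's inequality would give $1\ge(1-C\lambda/u)G_{n-u}(P_\kappa)$ for all positive integers $n,u$. This is impossible, because $\sup_nG_n(P_\kappa)>1$.

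Choose the least such $b_{\kappa+1}$. If it equals 1, then (18) gives $EM\le C\lambda$. If not, the system with bias $b_{\kappa+1}-1$ has $I>P_\kappa$, so it has $EM\le V(P_\kappa)+C\lambda$. Raising one floor by 1 raises the heights by no more than raising all floors by 1. It therefore increases $EM$ by at most $K'$. ∎

### 4. The Remaining Biases

If $\kappa=1$, Lemma 6 proves Proposition 2, so assume $\kappa\ge2$. We choose a large absolute constant $\lambda_0$, and then a large absolute constant $A$. The constants $C,c$ below do not depend on $A$.

For $\lambda>\lambda_0$, the bound $\theta_k\ge k(\lambda-k)/\lambda$ shows that $\nu>\lambda-\Lambda-1$. Hence $\kappa-\nu\le C\Lambda$ at every load. Set $b_\kappa=0$ and
$$b_{k+1}-b_k=g_k+\begin{cases}0,&k<\nu,\\ A,&k=\nu,\\ A\big((\kappa-k)^{-3/2}+1/\Lambda\big),&\nu<k<\kappa.\end{cases}$$
If $\lambda>\lambda_0$, we then lower each $b_k$ with $k<\nu$ by less than 1, so that $b_k\equiv k/(\nu-1)\pmod1$. This spreads the slots of these paths evenly. Finally, choose $b_{\kappa+1}$ by Lemma 6.

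The terms added to the $g_k$ sum to at most $CA$. Therefore
$$EN=EM+\sum_{k<\kappa}\lceil-b_k\rceil\le S(P)+V(P_\kappa)+CA\lambda .$$
Also $I\le P_\kappa$. It remains to prove
$$p_1+\dots+p_k\le P_k\qquad(k<\kappa).\tag{19}$$

For $\nu\ge2$, put $\theta^*=\min(\theta_\nu,\Lambda)$ and $H(r)=e^{-\theta^*r}(1+\min(r,1/|\gamma|))$. We will use
$$H(g_\nu+A)\le C(1+A)e^{-\theta^*A}e^{-\omega_\nu}.\tag{20}$$
To check this, let $\chi=1+\min(\omega_\nu,1/|\gamma|)$. Then $e^{-\theta^*g_\nu}=e^{-\omega_\nu}\chi^{-1}\chi^{\gamma^+/\Lambda}$, and $\chi^{\gamma^+}\le e$. Since $g_\nu\le C\omega_\nu$, the other factor of $H(g_\nu+A)$ is at most $C(1+A)\chi$.

### 5. Idle Capacity When $\lambda\le\lambda_0$

Fix $k<\kappa$ and let $\pi=\Pr(Y\le b_{k+1})$. Let $z_j$ count the free slots of path $j$ with height below $b_{k+1}$. It vanishes for $j>k$. For $r>0$, define
$$\Gamma_s(r)=\max\Big\{\Pr\Big(\sum_{j\in\mathcal S}z_j\ge sr\Big):\mathcal S\subseteq\{1,\dots,k\},\ |\mathcal S|=s\Big\},\qquad\Gamma_{k+1}=0 .$$

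For a set $\mathcal S$ of size $s$, the sum $z=\sum_{j\in\mathcal S}z_j$ increases at rate at most $s$. When $z\ge1$, an arrival goes to a path $a$ with the largest $z_j$. If $a\in\mathcal S$, it lowers $z$. If $a\notin\mathcal S$, the average over $\mathcal S\cup\{a\}$ is at least $z/s$. Flow balance thus gives, for $n\ge2$,
$$\Pr(z\ge n)\le(s/\lambda)\Pr(z\ge n-1)+k\,\Gamma_{s+1}(n/s).$$
Since $\Pr(z\ge1)\le\pi$ and $k<\lambda_0$, iteration yields
$$\Gamma_s(r)\le C\pi e^{-\theta_sr}+C\sum_{1\le i\le sr+1}e^{-\theta_s(r-i/s)}\Gamma_{s+1}(i/s).\tag{21}$$

For $k=1$ this says $\Gamma_1(r)\le C\pi e^{-\Lambda r}$. For $k\ge2$, let $\theta'=\min(\theta_k,\Lambda+\frac1{12})$. By (3), $\theta_s\ge\theta'+\frac1{12}$ for $1<s<k$. Downward induction in (21) gives $\Gamma_s(r)\le C\pi e^{-\theta'r}$ for $2\le s\le k$. One more step gives
$$\Gamma_1(r)\le C\pi e^{-\min(\theta_k,\Lambda)r}\big(1+\min(r,1/|\theta'-\Lambda|)\big).$$
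By (4), the last factor is bounded unless $k=\nu$. In that case the whole bound is at most $C\pi H(r)$.

Now $\Pr(Y\le b_{k+1}-r)\le k\Gamma_1(r)$. By the choice of biases and (20),
$$\Pr(Y\le b_k)\le Ce^{-\omega_k}\Pr(Y\le b_{k+1}).$$
This is trivial if $b_k=b_{k+1}$. For $k=\kappa-1$, the gap includes a term of size at least $A$, so the bound improves by a factor $(1+A)e^{-cA}$.

Lemma 5 gives $\Pr(Y\le0)\le\Pr(X\le\kappa)\le CP_\kappa$. Multiplying at most $\lambda_0$ of these inequalities,
$$p_k\le\Pr(Y\le b_k)\le C(1+A)e^{-cA}P_k\le P_k/\kappa$$
for large $A$. This proves (19).

### 6. Idle Capacity When $\lambda>\lambda_0$

Here we cannot afford the losses of the previous argument, since the number of paths is unbounded.

Make paths $1,\dots,\nu-1$ bottomless. This lowers the heights. It does not increase $I$, because $EB=\lambda$ implies $I=\kappa-\lambda+\Pr(\text{path }\kappa+1\text{ is busy})$. Every $n$ is now regular, and at most $2\Lambda$ paths have floors. Probabilities below refer to this comparison system, except that $p_k$ refers to the actual one.

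*Step 1: the lower tail of $M$.* Define
$$\Phi(n)=\prod_{n<i\le0}\frac{\rho(i)}\lambda\quad(n\le0),\qquad\Phi(n)=e^{2\varepsilon n/\lambda}\quad(n\ge0).$$
Then $1\le\Phi(n+1)/\Phi(n)\le e^{(\Lambda+3)/\lambda}\le e^{\beta/3}$. We claim that
$$F_n\le\mu_n\le CP_\kappa\Phi(n)\quad\text{for all }n.\tag{22}$$

Fix $n_*<0$ and let $D=\sup_{n\ge n_*}F_n/\Phi(n)<\infty$. Then $\mu_n\le2D\Phi(n)$ for $n\ge n_*$. By (2),
$$\lambda F_{n-1}\le\rho(n)F_n+\sum_{k:n_k>n}\Pr(M\le n,\ \tau\ge n_k).$$
For $n_*<n\le0$, divide by $\lambda\Phi(n-1)=\rho(n)\Phi(n)$ and apply Lemma 3:
$$\frac{F_{n-1}}{\Phi(n-1)}\le\frac{F_n}{\Phi(n)}+\frac{2D}\lambda\sum_{k:n_k>n}\min\big(1,C\lambda^2e^{-4\beta(n_k-n)}\big).$$
For each $k$, the minima sum over $n$ to at most $C\Lambda\sqrt\lambda$. Using Lemma 5 for $n\ge0$, we obtain $D\le CP_\kappa+C\Lambda^2\lambda^{-1/2}D$. So $D\le CP_\kappa$ for every $n_*$, which proves (22).

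*Step 2: from slot numbers to heights.* Let $\theta(t)$ equal $\theta_{\nu-1}$ below $b_\nu$, equal $\theta_k$ on $(b_k,b_{k+1})$ for $\nu\le k<\kappa$, and equal 1 above 0. Put $W(t)=\int_t^0\theta(s)\,ds$. Let $n(t)$ be the number of the last slot of height at most $t$. Then
$$\Phi(n(t))\le Ce^{-W(t)}.\tag{23}$$

For $t\ge0$, this follows from $n(t)\le K'(t+1)$. For $t<0$, split $(t,0)$ at the floors into at most $2\Lambda$ open intervals. Consider an interval of length $\ell$ in which $k$ paths own slots. It contains at least $k\ell-2\Lambda$ slots, because the bottomless paths together have slots spaced exactly $1/(\nu-1)$ apart. Each slot contributes a factor $k/\lambda$ to $\Phi(n(t))$. Hence $-\log\Phi(n(t))\ge W(t)-C\Lambda^3/\lambda$.

*Step 3: the paths $k\le\nu$.* Let $Y_2$ be the second smallest height. We have $\Phi(n+K')\le e^4\lambda\Phi(n)$. Lemma 4 with $j=2$, together with (22) and (23), gives
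$$\Pr(Y_2\le t)\le F_{n(t)}+\sum_{r\ge0}K'\lambda^{12-1.2r}\mu_{n(t)+(r+1)K'}\le\lambda^{15}P_\kappa e^{-W(t)}.$$
By monotonicity, the same bound holds in the actual system. There, $a\ne k$ implies $Y_2\le y_k$. So (6) gives
$$p_k\le\lambda^{15}P_\kappa\sum_{i\ge0}\lambda^{-i}e^{-W(b_k+i)}.$$

By (4), the logarithm of $\lambda^{-t}e^{-W(t)}$ has slope at least $\frac1{12}$ below $b_\nu$. Its slope is $-\gamma$ on $(b_\nu,b_{\nu+1})$, and at most $-\frac1{12}$ above $b_{\nu+1}$. Summing geometric series, we obtain
$$p_k\le\lambda^{16}P_\kappa e^{-W(b_k)}\qquad(\nu<k<\kappa),\tag{24}$$
$$p_k\le\lambda^{16}P_\kappa e^{-W(b_{\nu+1})}\,\lambda^{b_k-b_\nu}H(g_\nu+A)\qquad(k\le\nu).$$
By construction, $e^{-W(b_{\nu+1})}\le P_{\nu+1}/P_\kappa$ and $\lambda^{b_k-b_\nu}\le P_k/P_\nu$ for $k\le\nu$. Also $\theta^*\ge\Lambda/2$. For large $A$, (20) therefore gives
$$p_k\le C(1+A)\lambda^{16-A/2}P_k\le P_k/(2\lambda)\qquad(k\le\nu).\tag{25}$$

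*Step 4: the paths $\nu<k<\kappa$.* Let $m=\kappa-k$. We improve (24) to
$$p_k\le CP_\kappa e^{-W(b_k)}\big(1+\lambda^{-1/2}e^{Cm}\big).\tag{26}$$
For $m>\Lambda/2$ this already follows from (24), so assume $m\le\Lambda/2$.

Put $u=\lambda^{3/4}$ and $Z=Z_{n_k}$. Let $R$ count the paths with an occupied slot above $n_k$. By monotonicity,
$$p_k\le\Pr(M<n_k+2u)+\Pr(M\ge n_k+2u,\ R<u)+\Pr(q_k=0,\ R\ge u).\tag{27}$$
The first term is at most $CP_\kappa\Phi(n_k)$, by (22).

For the second term, suppose $M=n_k+v$ with $v\ge2u$, and $R<u$. Each path owns at most $1+2v/\lambda$ of the $v$ slots following $n_k$. So at most $u+2uv/\lambda\le2v/3$ of these slots are occupied, and (11) gives $\tau\ge M+v/3$. By Lemma 3 and (22), the second term is at most
$$C\lambda^2P_\kappa\Phi(n_k)\sum_{v\ge2u}e^{-\beta v}\le CP_\kappa\Phi(n_k).$$

For the third term, let $\mathcal E=\{X\le n_k+K'\}$. Outside $\mathcal E$ we have $q_k\ge2$ and $Z=0$, and no single jump increases $Z$. When $R\ge u$, $Z$ increases at rate at most $K'-u\le\lambda-u/2$. Moreover, $R$ can increase only through an arrival that finds $Z=0$. Hence
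$$\mathcal L\big(Z^21\{R\ge u\}\big)\le-uZ\,1\{R\ge u\}+2\lambda1_{\mathcal E},$$
$$\mathcal L\big(Z\,1\{R\ge u,q_k=0\}\big)\le-\tfrac u2\,1\{R\ge u,q_k=0\}+(Z+1)1\{R\ge u,q_k=1\}.$$
Together these give
$$\Pr(q_k=0,\ R\ge u)\le\frac2u\Big(\frac{2\lambda}u+1\Big)\Pr(\mathcal E)\le6\lambda^{-1/2}\Pr(\mathcal E).$$
For $n\ge n_k$ we have $\Phi(n+K')/\Phi(n)\le e^{m+2}\le\lambda^{0.55}$. Lemma 4 with $j=1$ and (22) then give
$$\Pr(\mathcal E)\le F_{n_k+301K'}+\sum_{r\ge300}K'\lambda^{12-0.6r}\mu_{n_k+(r+2)K'}\le Ce^{Cm}P_\kappa\Phi(n_k).$$
Since $n_k\le n(b_k)$, (23) and (27) now prove (26).

*Step 5: summation.* We have $\theta_{\kappa-i}\ge\varepsilon i/2$ for $1\le i<\kappa-\nu$. So for $\nu<k<\kappa$,
$$W(b_k)=\log\frac{P_\kappa}{P_k}+A\sum_{i=1}^m\theta_{\kappa-i}\Big(i^{-3/2}+\frac1\Lambda\Big)\ge\log\frac{P_\kappa}{P_k}+\frac{\varepsilon A}4\Big(\sqrt m+\frac{m^2}\Lambda\Big).$$
Also $\lambda^{-1/2}e^{Cm}\le e^{C^2m^2/(2\Lambda)}$. For large $A$, (26) therefore gives $p_k\le P_k/(4m^2)$. Combining this with (25), and using that $P$ is nondecreasing, we get for every $k<\kappa$
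$$p_1+\dots+p_k\le P_k\Big(\frac12+\sum_{m\ge1}\frac1{4m^2}\Big)\le P_k .$$
This proves (19) and completes the proof of Proposition 2. ∎

## V. Examples

### 1. Two Classes of Paths

**Corollary 1:** Fix $K$, $k$ and $\lambda$ with $1\le k<\lambda<K$. Let $k$ paths have transit delay 0 and the others have transit delay $d$. Put $\theta=k\log(\lambda/k)$. As $d\to\infty$,
$$\lambda T^*=(\lambda-k)d+\frac{k\log d}{\min(\theta,\log\lambda)}+1\{k\ge2,\ \theta=\log\lambda\}\frac{k\log\log d}{\log\lambda}+O(1),$$
where the $O(1)$ term may depend on $K$ and $\lambda$.

*Proof.* By Theorem 3, we must minimize $dP_k+S(P)+V(P_\kappa)$.

If $k=\kappa$, take all $P_j$ equal, so that $S=0$. Here $V(I)=(k/\theta)\log(1/I)+O(1)$, and either $k=1$ or $\theta\le\varepsilon<\log\lambda$. The choice $P_\kappa=1/d$ is optimal up to $O(1)$.

If $k<\kappa$, write $\log(1/P_k)=\omega_k+\dots+\omega_{\kappa-1}+\log(1/P_\kappa)$. The linear coefficient of $\omega_j$ in $S$ is $\max(1/\log(\lambda/j),\,j/\Lambda)$, which increases strictly with $j$. The term $\log(1/P_\kappa)$ is bounded if $\kappa>\lambda$. If $\kappa\le\lambda$, its coefficient is larger still, since $V(I)\ge(\kappa/\varepsilon)\log(1/I)-O(1)$.

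Moving an amount $\Delta$ from $\omega_k$ to later terms thus costs a positive multiple of $\Delta$, up to $O(1)$. It saves at most $O(\log(1+\Delta))$ in the logarithmic part of $g_k$. Up to $O(1)$, it is therefore optimal to take $\omega_k=\log d$, all other $\omega_j=0$, and $P_\kappa$ as large as allowed. By (4), $k\ge2$ and $\theta=\Lambda$ force $k=\nu$, so the formula follows. ∎

With two short paths, the mechanism changes at $\lambda=4$. Below that load, the two queues run dry together and pooling gives the right coefficient. Above it, they run dry one at a time, and the pooled estimate $k\log d/\theta$ falls short by an unbounded amount. At $\lambda=4$, the term in $\log\log d$ appears.

### 2. The Constant Cannot Be Zero

**Proposition 3:** Let $K=3$ and $(d_1,d_2,d_3)=(0,0,1+3\lambda/8)$. For all sufficiently small $\lambda$, $\inf_bT(JSQ+b)>T^*$.

*Proof.* Let $\lambda\le1/2$. Under any policy, $N$ is dominated by an $M/M/1$ queue of load $1/2$, so the expected cost of emptying the system is at most $C(1+N)^2$. Discounted costs are smallest in the empty state. The vanishing-discount theorem [14, Chapter 7] therefore gives an attainable average cost $g$ and a function $h$, with $h(0)=0$ and $0\le h\le C(1+N)^2$, such that
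$$g=N+d_31\{q_3>0\}+\min_a\mathcal Lh(q,a).$$

Solve this equation by induction on $N$, first with error $O(\lambda)$ and then with error $O(\lambda^2)$. We get $g=\lambda+O(\lambda^2)$ and, at each fixed state,
$$h(q)=\sum_k\Big(\frac{q_k(q_k+1)}2+d_kq_k\Big)+\lambda h_1(q)+O(\lambda^2).$$
Here $h_1(q)$ is the expected time integral of $\min(q_1,q_2,q_3+1)$ as the system drains without arrivals. In particular,
$$h_1(1,1,1)=\tfrac12,\qquad h_1(2,1,0)=h_1(2,1,1)=\tfrac34,\qquad h_1(2,2,0)=\tfrac54 .$$
For small $\lambda$, only the short paths attain the minimum at $(1,1,0)$. Only path 3 attains it at $(2,1,0)$ and $(1,2,0)$.

Suppose a $JSQ+b$ policy attains the minimum along the following trajectory. Two arrivals lead from the empty state to $(1,1,0)$. There the policy chooses a short path, say path 1. The next two arrivals go to paths 3 and 2, and two departures then lead to $(1,2,0)$. Only $q_2$ has grown compared with $(1,1,0)$, so the policy chooses path 1 again, which does not attain the minimum.

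Thus every $JSQ+b$ policy misses the minimum at a state within seven transitions of the empty state. Both the amount of the miss and the stationary probability of that state have positive lower bounds that depend only on $\lambda$. Since $N$ has all moments, $E\mathcal Lh=0$. Taking stationary expectations shows that $\lambda T(JSQ+b)-g$ is bounded away from zero, while $\lambda T^*\le g$. ∎

## VI. Conclusion

For Poisson traffic on equal-speed exponential links, one fixed bias per path captures all but a bounded amount of what dynamic routing can achieve. The bound holds for every number of paths, every stable load and all transit delays, although exact optimality can fail with three paths. The biases come from an explicit formula that accounts for the two ways in which a short path can run dry.

The constant produced by our proof is very large, and we have not tried to reduce it. Its best value remains open, as does the extension to unequal link speeds and to link groups.
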